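\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Alg}{\textup{\texttt{UCRL-MNL}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of the Regret Bound for Reinforcement Learning\\
with Multinomial Logistic Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit episodic reinforcement learning (RL) with a multinomial logistic
transition model. Hwang and Oh showed that their algorithm \Alg{} has regret
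$\tilde{\Ocal}(\kappa^{-1}d\sqrt{H^3T})$ over $T$ steps, for dimension $d$,
horizon $H$ and curvature constant $\kappa$. Their proof imports a
Bernstein-type inequality for self-normalized vector martingales. We give a
short, self-contained proof for the same algorithm in which the only tail
bound is Markov's inequality. The proof needs the curvature condition only at
the true parameter, and it allows $\kappa^{-1}$ to be replaced by
$\kappa^{-1/2}$.
\end{abstract}

\section{Introduction}

A multinomial logistic (MNL) model turns any features and any parameter into a
valid distribution over next states. This makes it a natural transition model
for RL with function approximation. \citet{hwang2023} introduced this setting
together with the optimistic algorithm \Alg, and their regret bound
$\tilde{\Ocal}(\kappa^{-1}d\sqrt{H^3T})$ is the starting point of the later
work on it.

The algorithm is simple, but its analysis has been delicate. The analysis
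writes the estimation error in terms of the gradient of the log-likelihood,
which is a vector martingale with one noise term for each possible next state.
\citet{li2024a} pointed out that these terms are correlated, which invalidates
the original appeal to the inequality of \citet{abbasi2011}. The revised
version of \citet{hwang2023} closes the gap by citing a Bernstein-type
self-normalized inequality \citep{perivier2022,li2024b}, so its main
probabilistic step lies outside the paper. This leads us to ask:

\medskip
\textit{Does the regret bound of \Alg{} have a short proof from first
principles?}
\medskip

We show that it does. Our contributions are the following.
\begin{itemize}
\item We prove the bound for the unchanged algorithm, with either of its two
planning rules, from three short lemmas. We use no result from the bandit or
RL literature.
\item We reduce the probabilistic work to two scalars per episode: the excess
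loss of the true parameter, and the largest confidence width met in the
episode. Each is controlled by an exponential moment computed in a few lines.
\item We assume curvature only at the true parameter. The original assumption
ranges over all of $\RR^d$ and, read literally, holds only in degenerate cases
(Section~\ref{sec:curv}). Our proof does not exploit this degeneracy.
\end{itemize}

\subsection{Related Work}

For MNL transitions, the shortest earlier proof that we know of is the revised
one of \citet{hwang2023}, and we compare with it in Section~\ref{sec:bound}.
Later works change the algorithm to obtain other guarantees. \citet{li2024a}
prove $\tilde{\Ocal}(dH^2\sqrt K+\kappa^{-1}d^2H^2)$ regret over $K$ episodes,
using Bernstein-type concentration, self-concordance and a second-order
expansion. They already observe that a confidence radius of order
$\kappa^{-1/2}$ is possible. \citet{cho2024} analyze randomized exploration
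with online estimators, and \citet{park2024} treat infinite horizons and lower
bounds. \citet{boudart2026} obtain variance-aware bounds with an exploration
phase followed by mirror descent. We claim no new rate over these works.

The techniques that we combine are known. Integrating a likelihood ratio over
the parameter is the method of mixtures \citep{robbins1970}, which
\citet{chowdhury2021} applied to penalized maximum likelihood in
exponential-family MDPs. \citet{lee2024} bound the excess loss in generalized
linear models with a uniform mixture, and suggest a Gaussian one for
regularized estimators. \citet{kirschner2025} and \citet{clerico2025} develop
likelihood mixing in general. The first step of our Lemma~\ref{lem:conf} is an
MNL instance of this approach, closest to \citet{clerico2025}. Pairing a
Gaussian prior with an upper bound on the Hessian appears earlier in
\citet{kakade2004}. The second step is an elementary substitute for the
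self-concordance arguments of \citet{bach2010} and \citet{faury2020}.
Lemma~\ref{lem:episode} is the usual optimism argument \citep{jaksch2010} and
condenses the corresponding lemmas of \citet{hwang2023}. Lemma~\ref{lem:width}
joins the determinant argument behind the elliptical potential lemma
\citep[see][]{abbasi2011} to a standard exponential-moment device
\citep{zhang2006,foster2021}. Our contribution is an arrangement of these
ideas in which each is needed only in its most elementary form.

\section{Preliminaries}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and
$\|x\|_A^2=x^\top Ax$. The symbol $\preceq$ is the positive semidefinite
order. As in the theorem of \citet{hwang2023}, $\Ocal(\cdot)$ treats the norm
bounds $L_\varphi,L_\theta$ below as constants, and $\tilde{\Ocal}(\cdot)$
also hides logarithmic factors.

\subsection{Problem Formulation}

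An agent interacts with a Markov decision process (MDP) for $K$ episodes of
$H$ steps, and $T=KH$. At step $h$ of episode $k$ it sees a state
$s_{k,h}\in\Scal$, takes an action $a_{k,h}$, earns $r(s_{k,h},a_{k,h})$, and
moves to $s_{k,h+1}\sim P(\cdot\mid s_{k,h},a_{k,h})$. The reward function $r$
is known and takes values in $[0,1]$. The initial state $s_{k,1}$ may depend
on the past.

Let $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$. The value of a policy $\pi$ and the
optimal value satisfy $V^\pi_{H+1}=V^*_{H+1}=0$ and
\[
V_h^\pi(s)=(r+PV_{h+1}^\pi)(s,\pi(s,h)),\qquad
V_h^*(s)=\max_a\,(r+PV_{h+1}^*)(s,a).
\]
If $\pi_k$ is the policy used in episode $k$, then
$\Regret(K)=\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(s_{k,1})$.

\begin{assumption}[MNL transitions]\label{as:mnl}
Each pair $(s,a)$ has a known set $\Scal_{s,a}$ of at most $\Ucal$ reachable
states, with known features $\varphi(s,a,s')\in\RR^d$. We have
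$P=P_{\theta^*}$ for an unknown transition core $\theta^*\in\RR^d$, where
\[
P_\theta(s'\mid s,a)=
\frac{\exp(\varphi(s,a,s')^\top\theta)}
{\sum_{s''\in\Scal_{s,a}}\exp(\varphi(s,a,s'')^\top\theta)},
\qquad s'\in\Scal_{s,a}.
\]
\end{assumption}

We keep the normalization of \citet{hwang2023} that each $\Scal_{s,a}$
contains a state $\dot s$ with $\varphi(s,a,\dot s)=0$. It is obtained by
subtracting one feature vector from all those of the pair, which preserves
$P_\theta$ and at most doubles the bound on the feature norms.

\begin{assumption}[Bounded norms]\label{as:norm}
For some $L_\varphi,L_\theta>0$, every feature has norm at most $L_\varphi$,
and $\|\theta^*\|\le L_\theta$.
\end{assumption}

\begin{assumption}[Curvature at the true core]\label{as:kappa}
For some $\kappa\in(0,1)$, every visited pair $(s,a)$ satisfies
$P(s'\mid s,a)\,P(s''\mid s,a)\ge\kappa$ for all distinct
$s',s''\in\Scal_{s,a}$.
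\end{assumption}

\subsection{Global Curvature vs.\ Curvature at the True Core}\label{sec:curv}

\citet{hwang2023} require the inequality of Assumption~\ref{as:kappa} for
$P_\theta$ with every $\theta\in\RR^d$. If $x=\varphi(s,a,s')\ne0$, however,
then $P_{-tx}(s'\mid s,a)\le e^{-t\|x\|^2}\to0$ as $t\to\infty$. The global
condition therefore forces the features of all visited pairs to vanish.
\citet{li2024a} and \citet{cho2024} impose it only on the ball
$\|\theta\|\le L_\theta$, but the estimator of \Alg{} is unconstrained and may
leave that ball. Assumption~\ref{as:kappa} follows from either version, so our
theorem covers both.

\section{Algorithm and Main Results}

\subsection{\Alg{} Algorithm}

We recall the algorithm of \citet{hwang2023}. Its inputs are deterministic
regularization parameters $\lambda_k$ and radii $\beta_k$.

\paragraph{Estimation of Transition Core}
Abbreviate $\Scal_{j,h}=\Scal_{s_{j,h},a_{j,h}}$ and
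$\varphi_{j,h,s'}=\varphi(s_{j,h},a_{j,h},s')$. Before episode $k$, the
algorithm forms\footnote{This $A_k$ is the one defined in the text of
\citet{hwang2023}. Their pseudocode keeps $\lambda_1I$ in place of
$\lambda_kI$. Our proof works for any multiple of $I$ between $L_\varphi^2I$
and $\lambda_kI$.}
\begin{align*}
\ell_k(\theta)&=\frac{\lambda_k}2\|\theta\|^2
-\sum_{j<k,\,h\le H}\log P_\theta(s_{j,h+1}\mid s_{j,h},a_{j,h}),
&\hat\theta_k&=\argmin_{\theta\in\RR^d}\ell_k(\theta),\\
A_k&=\lambda_kI+\sum_{j<k,\,h\le H}\ \sum_{s'\in\Scal_{j,h}}
\varphi_{j,h,s'}\varphi_{j,h,s'}^\top,
&\Ccal_k&=\{\theta:\|\theta-\hat\theta_k\|_{A_k}\le\beta_k\}.
\end{align*}

\paragraph{Optimistic Planning}
The \emph{width} of a pair is
$w_k(s,a)=\max_{s'\in\Scal_{s,a}}\|\varphi(s,a,s')\|_{A_k^{-1}}$. Starting
from $\hat V_{k,H+1}=0$, the algorithm applies one of the two rules
\begin{align}
\hat Q_{k,h}(s,a)&=r(s,a)+\max_{\theta\in\Ccal_k}P_\theta\hat V_{k,h+1}(s,a),
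\label{eq:max}\\
\hat Q_{k,h}(s,a)&=r(s,a)+P_{\hat\theta_k}\hat V_{k,h+1}(s,a)
+2H\beta_kw_k(s,a),\label{eq:closed}
\end{align}
and sets $\hat V_{k,h}(s)=\min\{\max_a\hat Q_{k,h}(s,a),H\}\in[0,H]$. In
episode $k$ it follows the greedy policy
$\pi_k(s,h)\in\argmax_a\hat Q_{k,h}(s,a)$.

\subsection{Regret Bound for \Alg{} Algorithm}\label{sec:bound}

For $\delta\in(0,1)$, define
\[
\rho_k=\sqrt{\lambda_kL_\theta^2+d\log(1+kH)+2\log\frac{4k^2}{\delta}},
\qquad
\bar\beta_k=\frac{e\,\rho_k}{\sqrt\kappa}
\left(1+\frac{2L_\varphi\rho_k}{\sqrt{\lambda_k}}\right).
\]

\begin{theorem}[Regret bound]\label{thm:main}
Under Assumptions~\ref{as:mnl}--\ref{as:kappa}, run \Alg{} with rule
\eqref{eq:max} or \eqref{eq:closed}, with $\lambda_k\ge L_\varphi^2$ and
$\beta_k\ge\bar\beta_k$. With probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
\Regret(K)\le3\Big(\max_{k\le K}\beta_k\Big)
\sqrt{2H^3T\Big(d\log(1+K)+\log\frac2\delta\Big)}.
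\end{equation}
In particular, let $\iota_k=\log(ekH\Ucal/\delta)$ and
$L_\varphi^2d\le\lambda_k=\Ocal(L_\varphi^2d\,\iota_k)$. Then
$\bar\beta_k=\Ocal(\kappa^{-1/2}\sqrt d\,\iota_k)$, and any radii with
$\bar\beta_k\le\beta_k=\Ocal(\kappa^{-1}\sqrt d\,\iota_k)$ give
\[
\Regret(K)=\tilde{\Ocal}\big(\kappa^{-1}d\sqrt{H^3T}\big).
\]
The choice $\beta_k=\bar\beta_k$ gives
$\tilde{\Ocal}(\kappa^{-1/2}d\sqrt{H^3T})$.
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:main}}
\citet{hwang2023} take $\lambda_k$ of order
$L_\varphi^2d\log(kH\Ucal L_\varphi^2)$ and $\beta_k$ of order
$\kappa^{-1}\sqrt d\log(kH\Ucal L_\varphi^2/\delta)$, where the factor
$\kappa^{-1}$ is displayed in their concentration lemma.
Theorem~\ref{thm:main} thus contains their theorem, with the same algorithm
and the same orders of tuning, under a weaker assumption.
Table~\ref{tab:compare} lists the steps that the new proof replaces.

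\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.41\textwidth}p{0.32\textwidth}}
\toprule
Task & \citet{hwang2023}, revised & This paper\\
\midrule
Sampling noise & Imported self-normalized Bernstein inequality and
determinant--trace inequality & An isotropic Gaussian integral\\[3pt]
Estimation error & Gradient equation and a chain of matrix comparisons, with
global curvature & Taylor's formula in one variable, with curvature at
$\theta^*$\\[3pt]
Sum over episodes & Potential lemma for batches of up to $H\Ucal$ vectors, and
Azuma--Hoeffding for the value errors & One vector per episode and one product
of mean at most one\\
\bottomrule
\end{tabular}
\caption{The two proofs compared.}\label{tab:compare}
\end{table}

\subsection{Proof Sketch and Key Lemmas}

The three lemmas below are stated under the hypotheses of
Theorem~\ref{thm:main}. The first comes from the excess loss
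$\ell_k(\theta^*)-\ell_k(\hat\theta_k)$. This scalar is unlikely to be large
because likelihood ratios have mean one, and by convexity it controls the
estimation error.

\begin{lemma}[Confidence sets]\label{lem:conf}
For each $k$, we have $\|\hat\theta_k-\theta^*\|_{A_k}\le\bar\beta_k$ with
probability at least $1-\delta/(4k^2)$.
\end{lemma}

Next we charge a whole episode to its widest step. Let $\EE_k$ denote
expectation given the history up to and including $s_{k,1}$, and put
\[
W_k=\max_{h\in[H]}w_k(s_{k,h},a_{k,h}),\qquad m_k=\EE_k[W_k].
\]

\begin{lemma}[Regret of one episode]\label{lem:episode}
If $\theta^*\in\Ccal_k$, then
$(V_1^*-V_1^{\pi_k})(s_{k,1})\le3H^2\beta_km_k$.
\end{lemma}

Each $W_k$ is the norm of a single feature vector, so rank-one updates suffice
to sum the widths.

\begin{lemma}[Sum of expected widths]\label{lem:width}
With probability at least $1-\delta/2$,
\[
\sum_{k=1}^Km_k^2\le2d\log(1+K)+2\log(2/\delta).
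\]
\end{lemma}

The theorem then follows from a union bound and the Cauchy--Schwarz
inequality. Appendix~\ref{app:proof} gives the complete proofs.

\section{Conclusion}

The regret bound of \Alg{} follows from optimism and two exponential moments,
one for the excess loss and one for the expected widths. It requires neither
vector concentration nor a curvature assumption away from the true transition
core.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

One derivative serves both of the first two lemmas. Fix $(s,a)$ and
$\theta,u\in\RR^d$, and let $f(s')=\varphi(s,a,s')^\top u$ and
$q_t=P_{\theta+tu}(\cdot\mid s,a)$. Then
$\frac{d}{dt}\log q_t(s')=f(s')-\EE_{q_t}f$. Hence, for any function $V$,
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\EE_{q_t}V=\EE_{q_t}\big[(V-\EE_{q_t}V)f\big],
\qquad
-\frac{d^2}{dt^2}\log q_t(s')=\Var_{q_t}(f).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:conf}}

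\begin{proof}
Drop the subscript $k$ and let $D=\ell(\theta^*)-\ell(\hat\theta)$. By
\eqref{eq:deriv},
\begin{equation}\label{eq:hess}
u^\top\nabla^2\ell(\theta)\,u=\lambda\|u\|^2+\sum_{j<k,\,h\le H}
\Var_{s'\sim P_\theta(\cdot\mid s_{j,h},a_{j,h})}
\big(\varphi_{j,h,s'}^\top u\big).
\end{equation}
Each variance is at most $L_\varphi^2\|u\|^2\le\lambda\|u\|^2$, so
$\lambda I\preceq\nabla^2\ell\preceq\lambda(1+kH)I$ everywhere.

\medskip\noindent
\emph{Step 1: the excess loss is small.}
For fixed $\theta$, the ratio $P_\theta/P_{\theta^*}$ at an observed
transition has conditional mean one given the history before that transition.
The product of these ratios therefore has mean one, that is,
\[
\EE\,e^{\ell(\theta^*)-\ell(\theta)}
=e^{\lambda(\|\theta^*\|^2-\|\theta\|^2)/2}.
\]
Since $\nabla\ell(\hat\theta)=0$, the upper bound on the Hessian gives
$\ell(\theta^*)-\ell(\theta)\ge
D-\frac{\lambda(1+kH)}2\|\theta-\hat\theta\|^2$.
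Insert this and integrate over $\theta\in\RR^d$ by Tonelli's theorem. A
Gaussian integral does not depend on its center, so
\[
\Big(\frac{2\pi}{\lambda(1+kH)}\Big)^{d/2}\,\EE\,e^D
\le\Big(\frac{2\pi}{\lambda}\Big)^{d/2}e^{\lambda L_\theta^2/2}.
\]
This says $\EE\,e^D\le e^{\rho^2/2}\,\delta/(4k^2)$. By Markov's inequality,
$2D\le\rho^2$ with probability at least $1-\delta/(4k^2)$.

\medskip\noindent
\emph{Step 2: small excess loss implies small error.}
Suppose that $2D\le\rho^2$. Put $u=\hat\theta-\theta^*$ and
$g(t)=\ell(\theta^*+tu)$. As $g'(1)=0$, integration by parts gives
\begin{equation}\label{eq:taylor}
\int_0^12t\,g''(t)\,dt=2D\le\rho^2.
\end{equation}
Since $g''\ge\lambda\|u\|^2$, we first get $\|u\|\le\rho/\sqrt\lambda$.

Now let $0\le t\le\tau:=(1+2L_\varphi\rho/\sqrt\lambda)^{-1}$. Moving from
$\theta^*$ to $\theta^*+tu$ changes each exponent $\varphi^\top\theta$ by at
most $1/2$, so it multiplies each transition probability by at least $1/e$.
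At a visited pair $(s,a)$, take $q=P_{\theta^*+tu}(\cdot\mid s,a)$ and
$f=\varphi(s,a,\cdot)^\top u$. Write the variance as a sum over unordered
pairs of states and keep the pairs that contain $\dot s$. Since $f(\dot s)=0$,
Assumption~\ref{as:kappa} gives
\[
\Var_q(f)=\sum_{\{s',s''\}}q(s')q(s'')\big(f(s')-f(s'')\big)^2
\ge e^{-2}\kappa\sum_{s'}f(s')^2.
\]
By \eqref{eq:hess} and $\kappa<1$, we have $g''\ge e^{-2}\kappa\|u\|_A^2$ on
$[0,\tau]$. Restricting the integral in \eqref{eq:taylor} to this interval
yields $\tau^2e^{-2}\kappa\|u\|_A^2\le\rho^2$, which is $\|u\|_A\le\bar\beta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:episode}}

\begin{proof}
If $0\le V\le H$, the first derivative in \eqref{eq:deriv} has absolute value
at most $H\max|f|\le H\|u\|_{A_k}w_k(s,a)$. Integrating from $\theta^*$ to
$\theta$ gives, at every pair $(s,a)$,
\[
|P_\theta V-PV|\le H\|\theta-\theta^*\|_{A_k}w_k.
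\]
Since $\theta^*\in\Ccal_k$, the norm on the right is at most $2\beta_k$ on
$\Ccal_k$ and at most $\beta_k$ at $\hat\theta_k$. Moreover, $\theta^*$ is a
candidate in the maximum in \eqref{eq:max}. So both rules satisfy
\[
0\le\hat Q_{k,h}-r-P\hat V_{k,h+1}\le3H\beta_kw_k.
\]
The left inequality and $V_h^*\le H$ give $\hat V_{k,h}\ge V_h^*$ by backward
induction on $h$. For $a=\pi_k(s,h)$ we have
$\hat V_{k,h}(s)\le\hat Q_{k,h}(s,a)$, so the right inequality gives
\[
(\hat V_{k,h}-V_h^{\pi_k})(s)\le3H\beta_kw_k(s,a)
+P(\hat V_{k,h+1}-V_{h+1}^{\pi_k})(s,a).
\]
The set $\Ccal_k$ and all these functions are fixed at the start of episode
$k$. Iterating over $h$ therefore gives
\[
(V_1^*-V_1^{\pi_k})(s_{k,1})
\le(\hat V_{k,1}-V_1^{\pi_k})(s_{k,1})
\le3H\beta_k\,\EE_k\sum_{h=1}^Hw_k(s_{k,h},a_{k,h})
\le3H^2\beta_km_k.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:width}}

\begin{proof}
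Among the features $\varphi_{k,h,s'}$ of episode $k$, choose $x_k$ with
$\|x_k\|_{A_k^{-1}}=W_k$. Let $B_k=L_\varphi^2I+\sum_{j<k}x_jx_j^\top$. Then
$L_\varphi^2I\preceq B_k\preceq A_k$, so $W_k\le\|x_k\|_{B_k^{-1}}\le1$. The
rank-one identity $\det B_{k+1}=(1+\|x_k\|_{B_k^{-1}}^2)\det B_k$ and the
bound $B_{K+1}\preceq(1+K)L_\varphi^2I$ give
\begin{equation}\label{eq:det}
\prod_{k=1}^K(1+W_k^2)\le\frac{\det B_{K+1}}{\det B_1}\le(1+K)^d.
\end{equation}
Since $1/(1+z)\le1-z/2$ on $[0,1]$ and $\EE_k[W_k^2]\ge m_k^2$,
\[
\EE_k\Big[\frac1{1+W_k^2}\Big]\le1-\frac{m_k^2}2\le e^{-m_k^2/2}.
\]
By the tower rule, $\prod_{k=1}^K\big(e^{m_k^2/2}/(1+W_k^2)\big)$ has mean at
most one. With \eqref{eq:det}, this gives
$\EE\exp\big(\frac12\sum_km_k^2\big)\le(1+K)^d$, and Markov's inequality
finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $\sum_k\delta/(4k^2)<\delta/2$, the conclusions of Lemma~\ref{lem:conf}
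for all $k$ and of Lemma~\ref{lem:width} hold together with probability at
least $1-\delta$. On this event $\theta^*\in\Ccal_k$ for every $k$. By
Lemma~\ref{lem:episode} and the Cauchy--Schwarz inequality,
\[
\Regret(K)\le3H^2\sum_{k=1}^K\beta_km_k
\le3\Big(\max_{k\le K}\beta_k\Big)\sqrt{H^4K\sum_{k=1}^Km_k^2}.
\]
Lemma~\ref{lem:width} and $H^4K=H^3T$ now give \eqref{eq:regret}.

If $L_\varphi^2d\le\lambda_k=\Ocal(L_\varphi^2d\,\iota_k)$, then
$\rho_k^2=\Ocal(d\,\iota_k)$ and
\[
\bar\beta_k\le e\,\kappa^{-1/2}\big(\rho_k+2\rho_k^2/\sqrt d\big)
=\Ocal\big(\kappa^{-1/2}\sqrt d\,\iota_k\big).
\]
Substituting the two choices of $\beta_k$ into \eqref{eq:regret} gives the
stated rates.
\end{proof}

\section{Limitations}

Like the theorem of \citet{hwang2023}, ours assumes a correctly specified
model and keeps $\kappa$ in the leading term. It does not recover the sharper
bounds that \citet{li2024a} and \citet{boudart2026} prove for other
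algorithms. We have not optimized constants or logarithmic factors.

The radius $\bar\beta_k$ is quadratic in $L_\theta$, whereas the radius of
\citet{hwang2023} is linear in it. This comes only from our weaker assumption.
If the curvature bound holds along the whole segment from $\theta^*$ to
$\hat\theta_k$, as it does under their assumption, then
$g''\ge\kappa\|u\|_A^2$ on all of $[0,1]$ in \eqref{eq:taylor}.
Theorem~\ref{thm:main} then holds with $\bar\beta_k=\rho_k/\sqrt\kappa$, which
is linear in $L_\theta$.

\end{document}
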